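# Stochastic Network Calculus with Exact Decay Rates: Blind Multiplexing in Trees and Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Network Calculus bounds the backlog and the delay of a flow without knowing how the servers share their capacity. We determine the worst case, over all work-conserving policies, that these bounds approximate. The model has slotted time and divisible data. For tree networks with arbitrary cross flows, we give an end-to-end service process that is exact on every sample path. When arrivals and services are independent light-tailed Markov-modulated processes and all loads are below one, we deduce the exact worst-case decay rates of the backlog and of the delay. They are given by one convex program of polynomial size, come with non-asymptotic bounds, and are attained by one causal randomized policy. Under the same assumptions on the processes, we obtain the exact rates in unidirectional rings as a limit of such programs. The existing Pay-Multiplexing-Only-Once and localized martingale bounds can miss the true rates by an arbitrarily large factor, already with three constant-rate servers.

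## 1 Introduction

A probabilistic delay guarantee asks that a deadline be missed with a very small probability. In this range, the quality of a bound is governed by its exponential decay rate. A poor prefactor adds a fixed amount to the guaranteed delay, whereas a poor rate multiplies it.

Stochastic Network Calculus (SNC) derives such guarantees from the moment generating functions (MGF) of the arrivals and services [10, 13]. It is mostly used under *blind multiplexing*, where the bound must hold for every scheduling policy. The object being bounded is then the supremum of the violation probability over all policies. To our knowledge, its decay rate has not been determined for tandems with general cross traffic. It was therefore not possible to tell how much of the observed pessimism is due to the method.

**Existing analyses.** Bouillard, Nikolaus and Schmitt [7] brought the Pay-Multiplexing-Only-Once (PMOO) principle to SNC for tree networks. They use one Chernoff parameter $\theta$ and one union bound per server. At a single server, martingales avoid the union bound [12, 18]. Bouillard [5], our starting point, applies a martingale at one server of a tandem and PMOO at the others. Ciucu and Mehri [11] obtain polynomial-exponential bounds for tandems without cross traffic. These refinements act on the prefactor.

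Large deviations theory gives exact rates for single-class tandems, in-trees and acyclic networks [3, 9, 14], and for one server with priorities [2]. It also covers given disciplines in critically loaded feed-forward networks [16], and the best policy for the largest weighted delay [21]. It is known from [2] that subtracting the cross traffic from the service can lose the exact backlog rate, even at one server.

In Deterministic Network Calculus, the worst case under blind multiplexing is understood. PMOO is not tight [20], and exact bounds are given by linear programs [6], or by fast recursions in tandems and trees [4, 8]. Rings are stable under every work-conserving policy [4, 22]. We borrow two ideas from these works and from [7]: the backward choice of one backlogged period per server, and the use of weights that depend on the server and on the destination.

**Contribution of the paper.** We give a stochastic counterpart of this exact theory. The model is specified by $(H_1)$–$(H_4)$ below. Each server may or may not be forbidden to exceed its nominal service.

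1. In a tree, the smallest possible output of a flow is the (min,plus)-convolution of its arrivals with an explicit service process $S^\sharp$ (Theorem 1). This needs no probabilistic assumption.
2. For independent Markov-modulated processes, we bound the MGF of $S^\sharp$ by letting the parameter of each process change from one backlogged period to the next (Theorem 2). PMOO is the case of a constant parameter.
3. The best choice of parameters gives the exact worst-case decay rates, and one causal policy attains both (Theorem 3). When the rates are finite, the bound at level $b$ is within a factor $e^{O(b^{1/3})}$ of the truth, although it uses a union bound at every server.
4. We determine the exact rates in rings at all loads below one (Theorem 4). The backlog rate is at least that of the worst server taken in isolation.

We also characterize when the PMOO backlog rate is exact in a tandem with a unique bottleneck. We do not improve the prefactors of [5] in that case.

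**Organization of the paper.** Section 2 sets up the model. Section 3 presents the results for trees, and Section 4 those for rings. Section 5 compares them with [5, 7]. The proofs are gathered in Section 6.

## 2 Stochastic Network Calculus framework

Time is slotted, and time $t$ is the beginning of slot $t$. Data are divisible, as in [7]. For a non-negative sequence $(y(u))_{u\in\mathbb N}$ we write $Y(s,t)=\sum_{u=s}^{t-1}y(u)$, and $Y(I)=Y(s,t)$ if $I=[s,t)$.

| Notation | Meaning |
|---|---|
| $j^\bullet$, $j\preceq k$ | successor of server $j$; $k$ is $j$ or is downstream of $j$ |
| $f_i,\ \ell_i,\ \mathrm{Fl}(j)$ | first and last servers of flow $i$; flows crossing $j$ |
| $\chi_k$ | $1$ if flow 1 crosses server $k$, and $0$ otherwise |
| $\Lambda_Y,\ \nu_Y$ | asymptotic log-MGF and Perron eigenvector of $Y$ |
| $I_k,\ E_k,\ \Psi_k$ | phase of server $k$, its resources, its drift |
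| $\theta^*$ | PMOO decay rate of the backlog |
| $\theta^\sharp,\ \gamma^\sharp$ | exact decay rates of the backlog and of the delay |

### 2.1 Network model

There are $n$ servers and $m$ flows. In slot $u$, flow $i$ brings $a_i(u)$ data and server $j$ offers the service $s_j(u)$. The corresponding bivariate processes are $A_i$ and $S_j$.

**Assumption 1 (Topology and service).**

- $(H_1)$ Each server $j<n$ has one successor $j^\bullet>j$, so the servers form a tree directed to $n$. We set $n^\bullet=n+1$. Flow $i$ crosses the servers $j$ with $f_i\preceq j\preceq\ell_i$. Flow 1 is the flow of interest, and $\ell_1=n$. The other flows are the *cross flows*.
- $(H_2)$ The network is empty at time 0. Data may cross several servers in one slot, and each flow is served in FIFO order. If server $j$ is not empty at the end of slot $u$, it has served at least $s_j(u)$ in that slot. An arbitrary subset of the servers are *capped*: they never serve more than $s_j(u)$ in slot $u$.

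Capped servers deliver exactly their service while backlogged, as in [5]. Uncapped servers are those of [7].

A *trajectory* is any choice of served amounts that satisfies $(H_2)$. A *policy* is any measurable rule that selects a trajectory. It may be randomized and may know the future. It is *causal* if its decisions in slot $u$ use only the arrivals and services up to slot $u$, and independent randomness.

Let $D_1(0,t)$ be the amount of flow 1 that has left the network by time $t$. The backlog and the virtual delay of flow 1 are
$$q(t)=A_1(0,t)-D_1(0,t),\qquad d(t)=\inf\{T\in\mathbb N : D_1(0,t+T)\ge A_1(0,t)\}.$$

### 2.2 Markov-modulated processes

A Markov-modulated process (MMP) $Y$ is driven by a stationary, irreducible and aperiodic finite Markov chain $X$. Given $X$, the amounts $y(u)\ge0$ are independent, and $y(u)$ has MGF $\varphi_{X(u)}$.

**Assumption 2 (Processes).**

- $(H_3)$ The $A_i$ and $S_j$ are mutually independent MMPs. Each MGF $\varphi_\xi$ is finite exactly on an open interval containing 0, possibly $\mathbb R$.
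- $(H_4)$ We have $\mathbf E[a_1(0)]>0$, and $\sum_{i\in \mathrm{Fl}(j)}\mathbf E[a_i(0)]<\mathbf E[s_j(0)]$ for all $j$.

Let $P^r$ be the transition matrix of the time-reversed chain. Let $e^{\Lambda_Y(\lambda)}$ be the Perron eigenvalue of $(P^r_{\xi,\xi'}\varphi_{\xi'}(\lambda))_{\xi,\xi'}$, and let $\nu_Y(\lambda)$ be its positive right eigenvector, normalized to have stationary mean 1. We set $\Lambda_Y(\lambda)=+\infty$ if some $\varphi_\xi(\lambda)$ is infinite. In the $(\sigma,\rho)$ notation, $\Lambda_A(\theta)=\theta\rho_A(\theta)$ and $\Lambda_S(-\theta)=-\theta\rho_S(\theta)$.

We use the following standard facts [1, 10]. The function $\Lambda_Y:\mathbb R\to(-\infty,+\infty]$ is convex, non-decreasing and continuous. Both $\Lambda_Y$ and $\nu_Y$ are smooth on the open set where $\Lambda_Y$ is finite. Moreover, $\Lambda_Y(0)=0$, $\nu_Y(0)\equiv1$ and $\Lambda_Y'(0)=\mathbf E[y(0)]$.

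Let $\mathcal G_t=\sigma(X(u),y(u):u\ge t)$. The reversed-time martingale of [12] and [5, Lemma 1] gives, for $s\le t$,
$$\mathbf E\big[e^{\lambda Y(s,t)}\nu_Y(\lambda)_{X(s)}\mid\mathcal G_t\big]=e^{(t-s)\Lambda_Y(\lambda)}\,\nu_Y(\lambda)_{X(t)}.\tag{1}$$
Martingales with different parameters can be chained at a constant cost.

**Lemma 1.** *Let $v_0\le\dots\le v_p$. Let $\lambda_0=0$, and let $\lambda_1,\dots,\lambda_p$ be points where $\Lambda_Y$ is finite. Then*
$$\mathbf E\Big[e^{\sum_{l=1}^p\lambda_lY(v_{l-1},v_l)}\Big]\le K_Y\,e^{\sum_{l=1}^p(v_l-v_{l-1})\Lambda_Y(\lambda_l)},\qquad K_Y=\prod_{l=1}^p\max_\xi\frac{\nu_Y(\lambda_{l-1})_\xi}{\nu_Y(\lambda_l)_\xi}.$$

**Bottlenecks.** Define
$$G_j(\theta)=\sum_{i\in\mathrm{Fl}(j)}\Lambda_{A_i}(\theta)+\Lambda_{S_j}(-\theta),\qquad\theta_j^*=\sup\{\theta\ge0:G_j(\theta)\le0\},\qquad\theta^*=\min_j\theta_j^*.$$
By $(H_4)$ and convexity, $\theta_j^*>0$ and $G_j<0$ on $(0,\theta_j^*)$. The backlog bounds of [5, 7] have decay rate at most $\theta^*$. A server that attains the minimum is a *bottleneck*.

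## 3 Tree analysis with one parameter per process and per phase

### 3.1 The optimal end-to-end service

A *calendar* ending at $t$ is a vector $\mathbf t=(t_1,\dots,t_n)\in\mathbb N^n$ with $t_k\le t_{k^\bullet}$ for all $k$, where $t_{n+1}=t$. The interval $I_k=[t_k,t_{k^\bullet})$ is *phase $k$*. It should be thought of as a backlogged period of server $k$. For each $j$, the phases $k\succeq j$ are consecutive and partition $[t_j,t)$.

Cross traffic harms flow 1 when it uses a server during the phase of that server. The next definition lists the ways in which it can do so.

A *route* consists of a cross flow $i$, a *target* server $h$ on its path, an arrival slot $u_{\mathrm a}$, and a service slot $u_j$ for each server $f_i\preceq j\preceq h$. These slots must satisfy
$$t_{f_i}\le u_{\mathrm a}\le u_{f_i}\le\dots\le u_h,\qquad u_h\in I_h,\qquad u_j\ge t_{j^\bullet}\ \text{ for } j\prec h.$$

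A *packing* gives a non-negative mass to each route, under two constraints:

- the routes of flow $i$ with $u_{\mathrm a}=u$ have total mass at most $a_i(u)$;
- if $u\in I_j$, or if $j$ is capped, the routes with $u_j=u$ have total mass at most $s_j(u)$.

Let $M(\mathbf t)$ be the largest total mass of a packing, and set
$$S^\sharp(s,t)=\min\Big\{\sum_{k=1}^nS_k(I_k)-M(\mathbf t)\ :\ \mathbf t\text{ ends at }t,\ t_{f_1}=s\Big\}.$$

**Theorem 1.** *Assume $(H_1)$–$(H_2)$. For all arrival and service sequences and all $t$,*
$$\min_{\text{trajectories}}D_1(0,t)=\min_{0\le s\le t}\big[A_1(0,s)+S^\sharp(s,t)\big].$$

Clearly $M(\mathbf t)\le\sum_kS_k(I_k)$, so $S^\sharp\ge0$. Also $M(\mathbf t)\le\sum_{i\ne1}A_i(t_{f_i},t_{\ell_i^\bullet})$. These two estimates give exactly the PMOO service of [7, Theorem 6]. Thus PMOO also counts cross traffic that arrives too late to use a given server, or that cannot reach it in time.

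### 3.2 Performance bounds

We bound $M(\mathbf t)$ by duality, with dual variables that are constant on each phase. A *resource* is a pair $e=(Y,k)$ of a process and a phase. The set $E_k$ of resources of phase $k$ contains:

- the *arrival* resources $(A_i,k)$, for $i\in\mathrm{Fl}(k)\setminus\{1\}$;
- the *transit* resources $(S_j,k)$, for the capped servers $j\prec k$ that share a cross flow with $k$;
- the *target* resource $(S_k,k)$.

For $e=(Y,k)$ we write $\Lambda_e=\Lambda_Y$ and $Y_e=Y(I_k)$.

An *itinerary* $\omega$ consists of a cross flow $i$, a target $h$ on its path, and phases
$$f_i\preceq k_{\mathrm a}\preceq k_{f_i}\preceq\dots\preceq k_h=h,\qquad k_j\succ j\ \text{ for }j\prec h.$$
It *uses* the resources $(A_i,k_{\mathrm a})$ and $(S_h,h)$, and $(S_j,k_j)$ for each capped $j$ with $f_i\preceq j\prec h$. We then write $e\in\omega$. Itineraries do not depend on the calendar. Each route has an itinerary, obtained by replacing every slot by its phase.

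A real vector $\lambda=(\lambda_e)$ is *$\theta$-admissible* if
$$\lambda_e\ge-\theta\ \text{ for target resources},\qquad\lambda_e\ge0\ \text{ for the others},\qquad\sum_{e\in\omega}\lambda_e\ge0\ \text{ for all }\omega.\tag{2}$$
The *drift* of phase $k$ is
$$\Psi_k(\lambda)=\sum_{e\in E_k}\Lambda_e(\lambda_e).$$

The resources of one process lie in consecutive phases. List their parameters in chronological order, delete the trailing zeros, and let $K_Y$ be the constant of Lemma 1 for this list. Let $K(\lambda)$ be the product of the $K_Y$ over the cross flows and the servers. It equals 1 for i.i.d. processes.

**Theorem 2.** *Assume $(H_1)$–$(H_4)$. Let $\theta>0$, and let $\lambda$ be $\theta$-admissible with $\Psi_k(\lambda)+\chi_k\Lambda_{A_1}(\theta)<0$ for all $k$. Set*
$$F(z)=K(\lambda)\prod_{k=1}^n\frac1{1-e^{\Psi_k(\lambda)}z^{\chi_k}},\qquad B=\frac{F(e^{\Lambda_{A_1}(\theta)})}{\min_\xi\nu_{A_1}(\theta)_\xi}.$$
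*Then $\mathbf E[e^{-\theta S^\sharp(s,s+L)}]\le[z^L]F(z)$ for all $s,L\in\mathbb N$, where $[z^L]$ extracts the coefficient of $z^L$. Moreover, for every policy and all $t$, $b$ and $T$,*
$$\mathbf P(q(t)\ge b)\le B\,e^{-\theta b},\qquad\mathbf P(d(t)>T)\le B\,e^{-\Lambda_{A_1}(\theta)T}.$$

The *uniform vector* $\lambda^\theta$ equals $\theta$ on arrival resources, $0$ on transit resources and $-\theta$ on target resources. It is $\theta$-admissible, and $\Psi_k(\lambda^\theta)+\chi_k\Lambda_{A_1}(\theta)=G_k(\theta)$. For this vector, $F$ is the PMOO generating function of [7, Theorem 8].

**Example 1 (Interleaved tandem).** Take three servers in series. Flow 1 crosses all of them, flow 2 crosses servers 1 and 2, and flow 3 crosses servers 2 and 3. Write $\alpha_i^k$ for the parameter of $(A_i,k)$, $-\eta_k$ for that of $(S_k,k)$, and $\beta_j$ for that of $(S_j,j+1)$. Set $\beta_j=0$ if $j$ is uncapped. Admissibility means $\alpha,\beta\ge0$, $\eta_k\le\theta$, and
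$$\alpha_2^1\ge\eta_1,\qquad\min(\alpha_2^1,\alpha_2^2)+\beta_1\ge\eta_2,\qquad\alpha_3^2\ge\eta_2,\qquad\min(\alpha_3^2,\alpha_3^3)+\beta_2\ge\eta_3.$$
The drifts are
$$\begin{aligned}
\Psi_1&=\Lambda_{A_2}(\alpha_2^1)+\Lambda_{S_1}(-\eta_1),\\
\Psi_2&=\Lambda_{A_2}(\alpha_2^2)+\Lambda_{A_3}(\alpha_3^2)+\Lambda_{S_1}(\beta_1)+\Lambda_{S_2}(-\eta_2),\\
\Psi_3&=\Lambda_{A_3}(\alpha_3^3)+\Lambda_{S_2}(\beta_2)+\Lambda_{S_3}(-\eta_3).
\end{aligned}$$

### 3.3 Main theorem for tree networks

For $\theta\ge0$, define
$$\Gamma(\theta)=\max\big\{\gamma:\ \text{some $\theta$-admissible $\lambda$ satisfies }\Psi_k(\lambda)+\chi_k\gamma\le0\text{ for all }k\big\}.\tag{3}$$
The ratio $\Gamma(\theta)/\theta$ plays the role of the rate $\rho_S(\theta)$ of the whole network. Set
$$\theta^\sharp=\sup\{\theta\ge0:\Lambda_{A_1}(\theta)\le\Gamma(\theta)\},\qquad\gamma^\sharp=\Lambda_{A_1}(\theta^\sharp).$$

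**Lemma 2.** *The maximum in (3) is attained by a vector with $|\lambda_e|\le\theta$ for all $e$. The function $\Gamma$ is finite and concave, and $\Gamma>\Lambda_{A_1}$ on $(0,\theta^*)$. Hence $\theta^\sharp\ge\theta^*$. If $\theta^\sharp<\infty$, then $\gamma^\sharp=\Gamma(\theta^\sharp)$.*

**Theorem 3.** *Assume $(H_1)$–$(H_4)$ and $\theta^\sharp<\infty$. There is a constant $C$ such that the following holds for all $b\ge1$ and all integers $T\ge1$.*

1. *For every policy and every $t$,*
$$\mathbf P(q(t)\ge b)\le C\,b^ne^{-\theta^\sharp b},\qquad\mathbf P(d(t)>T)\le C\,T^ne^{-\gamma^\sharp T}.$$
2. *For one causal randomized policy, which depends on neither $b$ nor $T$,*
$$\liminf_{t\to\infty}\mathbf P(q(t)\ge b)\ge e^{-\theta^\sharp b-Cb^{1/3}},\qquad\liminf_{t\to\infty}\mathbf P(d(t)>T)\ge e^{-\gamma^\sharp T-CT^{1/3}}.$$

*If instead $\theta^\sharp=\infty$, both tails decay faster than any exponential, uniformly in the policy and in $t$.*

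No analysis that is valid under blind multiplexing can therefore achieve better rates. In addition, knowing the future does not help a policy to worsen them.

### 3.4 Computing the rates

There can be exponentially many itineraries, but (2) has a compact form. Write $\alpha_i^k$, $\beta_j^k$ and $-\eta_k$ for the parameters of $(A_i,k)$, $(S_j,k)$ and $(S_k,k)$. Set $\beta_j^k=0$ if $j$ is uncapped.

An itinerary of flow $i$ is a path through pairs $(j,k)$ with $f_i\preceq j\preceq k\preceq\ell_i$. It goes from some $(f_i,k_{\mathrm a})$ to some $(h,h)$, with steps $(j,k)\to(j,k^\bullet)$ and, if $j\prec k$, $(j,k)\to(j^\bullet,k)$. The itinerary constraints thus hold if and only if there are numbers $w_{i,j}^k$ with
$$\alpha_i^k\ge w_{i,f_i}^k,\qquad w_{i,j}^k\ge w_{i,j}^{k^\bullet}\ \ (k\prec\ell_i),\qquad w_{i,j}^k+\beta_j^k\ge w_{i,j^\bullet}^k\ \ (j\prec k),\qquad w_{i,k}^k\ge\eta_k.$$
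For one direction, sum these inequalities along a path. For the other, let $w_{i,j}^k$ be the maximum of $\eta_h-\sum\beta$ over the paths from $(j,k)$.

So $\theta^\sharp$ is the value of a single convex program: maximize $\theta$ under $O(mn^2)$ linear constraints and the $n$ convex constraints $\Psi_k(\lambda)+\chi_k\Lambda_{A_1}(\theta)\le0$.

**Remark 1.** If no server is capped, the best choice is $\alpha_i^k=\max_{k\preceq h\preceq\ell_i}\eta_h$, with all $\eta_h\in[0,\theta]$. The drift $\Psi_k$ is then non-decreasing in $\eta_h$ for $h\succ k$. To decide whether $\Gamma(\theta)\ge\gamma$, it suffices to go from the root to the leaves and take the smallest feasible $\eta_k$ at each server. This is a non-linear analogue of the recursions of [4, 8]. For $n=1$ it gives the known rate of a low-priority queue [2].

## 4 Ring networks

We now replace $(H_1)$ by the following assumption.

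- $(H_1')$ The servers $1,\dots,n$ form a unidirectional ring, where server 1 follows server $n$. Each flow crosses at most $n$ consecutive servers. Flow 1 ends at server $n$.

Unroll the ring into an infinite tandem with servers $k\le n$, where server $k$ is a copy of server $k \bmod n$. Each flow has copies shifted by multiples of $n$, and a copy that would go past server $n$ is cut there. The copy of flow 1 that ends at $n$ is the flow of interest. All other copies, including the earlier copies of flow 1, are cross flows.

Let $\mathcal T_N$ be the tandem made of the servers $-N,\dots,n$ and of the copies that start in this range. Let $\theta_N^\sharp$ be the value of the program of Section 3.3 for $\mathcal T_N$, where each copy has the function $\Lambda$ of its original.

**Theorem 4.** *Assume $(H_1')$ and $(H_2)$–$(H_4)$. The sequence $\theta_N^\sharp$ is non-increasing, and its limit satisfies $\theta_\infty^\sharp\ge\theta^*>0$. With suprema over all policies and all $t$,*
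$$\lim_{b\to\infty}-\frac1b\ln\sup\mathbf P(q(t)\ge b)=\theta_\infty^\sharp,\qquad\lim_{T\to\infty}-\frac1T\ln\sup\mathbf P(d(t)>T)=\Lambda_{A_1}(\theta_\infty^\sharp).$$
*Both limits are infinite if $\theta_\infty^\sharp=\infty$.*

The inequality $\theta_\infty^\sharp\ge\theta^*$ is a large-deviations form of the stability of the ring [4, 22]. An effective-bandwidth test at each server, applied to the flows as they enter the network, guarantees the decay rate under every policy.

This does not follow from the uniform vector, because the product in $F$ would have infinitely many factors and diverge. The proof uses parameters that fade out in the remote phases.

## 5 Comparison with the single-parameter bounds

### 5.1 When one parameter is enough

**Proposition 1.** *Assume $(H_1)$–$(H_4)$ for a tandem whose servers are all crossed by flow 1. Suppose that $\theta^*<\infty$ and that there is a unique bottleneck $h$. Then, whichever servers are capped, $\theta^\sharp=\theta^*$ if and only if*
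$$\sum_{i\in\mathrm{Fl}(h)\setminus\{1\}}\Lambda_{A_i}'(\theta^*)\le\Lambda_{S_h}'(-\theta^*).\tag{4}$$

The derivatives in (4) are the mean rates under the exponential tilt $\theta^*$. So the PMOO backlog rate is wrong exactly when the tilted cross traffic overloads the bottleneck on its own.

Consider the interleaved experiment of [5, Section 5.2], with service rates $5$, $7$ and $6$. Each flow is on with stationary probability $7/8$, and then emits Poisson amounts of mean 2. Hence $\Lambda_A(\theta)\ge\frac74(e^\theta-1)$ and $\Lambda_A'(\theta)\le2e^\theta$. The bottleneck is server 2, and $3\Lambda_A(\theta^*)=7\theta^*$ forces $e^{\theta^*}<7/4$. Thus $2\Lambda_A'(\theta^*)<7$, and the rate $\theta^*$ is exact in that experiment.

### 5.2 An unbounded gap in the interleaved tandem

The same topology behaves very differently with other parameters. In Example 1, let $R\ge4$, and let the servers have constant rates $2$, $R$ and $1+R^{-2}$. Flows 1 and 3 have constant rates $R^{-2}/2$ and $1$. Flow 2 has i.i.d. Poisson increments of mean 1.

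**Proposition 2.** *In this network, the decay rates of the delay are as follows.*

| Quantity | Decay rate |
|---|---|
| Bounds of [7] and [5, Theorem 6], for any values of their parameters | at most $1.26/R^2$ |
| Exact worst case, no server capped | between $0.5/R$ and $1.26/R$ |
| Exact worst case, all servers capped | $2\ln2-1\approx0.386$ |

There are thus two separate losses, each of which can be arbitrarily large. One comes from using a single parameter, and the other from ignoring the caps.

## 6 Proofs

### 6.1 Proof of Theorem 1

Fix a trajectory and a time $t=t_{n+1}$. From the root to the leaves, let $t_k$ be the last time not after $t_{k^\bullet}$ at which server $k$ is empty. We call this the *natural calendar*. In each slot $u\in I_k$, server $k$ serves at least $s_k(u)$. We *select* exactly $s_k(u)$ of these data. Data are followed through the network by their rank in their flow.

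**Lemma 3.** *For the natural calendar, the following holds.*

*(a) Consider data of a flow $i\in\mathrm{Fl}(h)$ that have not left $h$ by time $t_h$. They arrive in a slot $u\ge t_{f_i}$, and they leave no server $j\prec h$ of their path before slot $t_{j^\bullet}$.*

*(b) No data are selected twice.*

*(c) The selected amount of flow 1 is at most $D_1(0,t)-A_1(0,t_{f_1})$.*

*Proof.* (a) Server $h$ is empty at time $t_h$, so these data have not entered it by then. If $h=f_i$, we are done. Otherwise they have not left the previous server $j$ by time $t_h=t_{j^\bullet}\ge t_j$, and we repeat the argument at $j$.

(b) By (a), data selected at $h$ are served by each earlier server after the phase of that server.

(c) For $k$ on the path of flow 1, the cumulative input and output of flow 1 at $k$ agree at time $t_k$. The amounts of flow 1 served by the servers $k$ during $I_k$ therefore telescope to $D_1(0,t)-A_1(0,t_{f_1})$. ∎

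For an arbitrary calendar, call data of flow $i$ *fresh* if they arrive in a slot $u\ge t_{f_i}$. Call fresh data *delivered* if some server $h$ serves them before time $t_{h^\bullet}$.

**Lemma 4.** *Fix a calendar ending at $t$. Consider a trajectory in which each server $k$ serves at most $S_k(I_k)$ during $I_k$, and in which at least $M$ cross data are delivered. Then*
$$D_1(0,t)\le A_1(0,t_{f_1})+\sum_kS_k(I_k)-M.$$

*Proof.* For delivered data, let $k$ be the first server of their path that serves them before time $t_{k^\bullet}$. They reached $k$ in a slot $u\ge t_k$, by freshness if $k=f_i$, and by minimality otherwise. So $k$ serves them during $I_k$. The delivered data of all flows thus amount to at most $\sum_kS_k(I_k)$. At least $D_1(0,t)-A_1(0,t_{f_1})$ of them belong to flow 1. ∎

This proof does not use the FIFO order. Below, we label data and let labels overtake one another within a flow. Serving the same amounts in FIFO order gives a trajectory with the same $D_1$.

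**Lower bound on $D_1$.** Take the natural calendar. By Lemma 3(a), the selected cross data follow routes. By (b), the selection rule and the caps, their masses form a packing. The total selected amount is $\sum_kS_k(I_k)$. Hence (c) gives
$$D_1(0,t)-A_1(0,t_{f_1})\ge\sum_kS_k(I_k)-M(\mathbf t)\ge S^\sharp(t_{f_1},t).$$

**Attainment.** Take a minimizing $s$, a minimizing calendar and an optimal packing. For each route, label an amount of $a_i(u_{\mathrm a})$ equal to its mass.

In slot $u$, let the servers act in increasing order. Server $j$ first serves the labelled data that it holds and whose route has $u_j=u$. If this is less than $s_j(u)$, it then serves any data, until it reaches $s_j(u)$ or is empty.

By the packing constraints, $j$ serves at most $s_j(u)$ if it is capped or if $u\in I_j$. So this is a trajectory, and Lemma 4 applies. By induction along a route, its data have left $j$ by the end of slot $u_j$. All labelled data are therefore delivered, and Lemma 4 gives the reverse inequality. ∎

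### 6.2 Proofs of Lemma 1 and Theorem 2

For Lemma 1, let $Z_l=\sum_{r\le l}\lambda_rY(v_{r-1},v_r)$, and let $C_l$ be the claimed bound for the first $l$ intervals. We show that
$$\mathbf E[e^{Z_l}\mid\mathcal G_{v_l}]\le C_l\,\nu_Y(\lambda_l)_{X(v_l)}.$$
This is clear for $l=0$. For the induction step, first condition on $\mathcal G_{v_{l-1}}$. Then bound $\nu_Y(\lambda_{l-1})$ by the $l$-th factor of $K_Y$ times $\nu_Y(\lambda_l)$, and apply (1). Taking expectations at $l=p$ proves the lemma.

For Theorem 2, fix a calendar and an optimal packing. Let $M_e\le Y_e$ be the mass of the routes whose itinerary uses $e$. Summing the last condition of (2) over the routes gives $\sum_e\lambda_eM_e\ge0$. Each route uses exactly one target resource. Therefore
$$\sum_e\lambda_eY_e\ \ge\ \sum_e\lambda_e(Y_e-M_e)\ \ge\ -\theta\Big(\sum_kS_k(I_k)-M(\mathbf t)\Big).\tag{5}$$

A calendar ending at $s+L$ is determined by the lengths $l_k=|I_k|$, and $t_{f_1}=s$ means $\sum_k\chi_kl_k=L$. We bound the maximum over calendars by a sum, and use independence and Lemma 1:
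$$\mathbf E\big[e^{-\theta S^\sharp(s,s+L)}\big]\le K(\lambda)\sum_{l\in\mathbb N^n:\ \sum_k\chi_kl_k=L}e^{\sum_kl_k\Psi_k(\lambda)}=[z^L]F(z).$$

By Theorem 1, $q(t)\ge b$ implies $A_1(s,t)-S^\sharp(s,t)\ge b$ for some $s\le t$. Since $S^\sharp\ge0$, the event $d(t)>T$ implies $A_1(s,t)>S^\sharp(s,t+T)$ for some $s<t$.

The processes $A_1$ and $S^\sharp$ are independent. Put $K_1=1/\min_\xi\nu_{A_1}(\theta)_\xi$. The union and Chernoff bounds give
$$\mathbf P(q(t)\ge b)\le K_1e^{-\theta b}\sum_{v\ge0}e^{v\Lambda_{A_1}(\theta)}[z^v]F(z),\qquad\mathbf P(d(t)>T)\le K_1\sum_{v\ge1}e^{v\Lambda_{A_1}(\theta)}[z^{v+T}]F(z).$$
Both stated bounds follow. ∎

### 6.3 Proofs of Lemma 2 and Theorem 3

**Proof of Lemma 2.** Lower every positive target parameter to $0$, and every other parameter above $\theta$ to $\theta$. This preserves (2), because each itinerary uses exactly one target resource. It does not increase the drifts.

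The pair $(\lambda,\gamma)=(0,0)$ is feasible, and the constraint at the root gives $\gamma\le-\Lambda_{S_n}(-\theta)$. By compactness, the maximum is finite and attained. The constraints are jointly convex in $(\theta,\lambda,\gamma)$, so $\Gamma$ is concave.

For $0<\theta<\theta^*$, the uniform vector gives $\Gamma(\theta)>\Lambda_{A_1}(\theta)$, since $G_k(\theta)<0$ for all $k$. The last claim follows from the continuity of $\Gamma$ and $\Lambda_{A_1}$ at $\theta^\sharp$. ∎

From now on, fix $\varepsilon\in(0,\theta^*)$.

#### 6.3.1 Upper bounds

Let $\lambda^\sharp$ be optimal in (3) at $\theta^\sharp$. For $\delta\in(0,1]$, put
$$(\theta,\lambda)=(1-\delta)(\theta^\sharp,\lambda^\sharp)+\delta(\varepsilon,\lambda^\varepsilon).$$
Then $\lambda$ is $\theta$-admissible. By convexity, $\Psi_k(\lambda)+\chi_k\Lambda_{A_1}(\theta)\le\delta G_k(\varepsilon)<0$.

The eigenvectors are continuous and positive along this segment, so $B=O(\delta^{-n})$ in Theorem 2. Moreover, $\theta=\theta^\sharp-O(\delta)$ and $\Lambda_{A_1}(\theta)=\gamma^\sharp-O(\delta)$. Taking $\delta=1/b$ or $\delta=1/T$ proves part 1.

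If $\theta^\sharp=\infty$, take $\delta=1/2$ and an arbitrarily large number in place of $\theta^\sharp$. We conclude because $\Lambda_{A_1}(\theta)\ge\theta\,\mathbf E[a_1(0)]$.

#### 6.3.2 Lower bounds

We need to keep each process close to a straight line. The following estimate is a crude form of the small-deviation bounds of [17].

**Lemma 5.** *Let $Y$ be an MMP as in $(H_3)$, and let $\Lambda_Y(\lambda)<\infty$. Put $c=\Lambda_Y'(\lambda)$ and $J=\lambda c-\Lambda_Y(\lambda)\ge0$. There is $C$ such that, for all $N\ge1$ and $s\le t\le s+N$,*
$$\mathbf P\big(|Y(u,v)-c(v-u)|\le CN^{1/3}\text{ for all }s\le u\le v\le t\ \big|\ \mathcal G_t\big)\ge e^{-J(t-s)-CN^{1/3}}.$$

*Proof.* By (1), the density
$$e^{\lambda Y(s,t)-(t-s)\Lambda_Y(\lambda)}\,\nu_Y(\lambda)_{X(s)}/\nu_Y(\lambda)_{X(t)}$$
defines a new law conditionally on $\mathcal G_t$. Under this law, the process read backwards from $t$ is Markov-modulated, with an irreducible chain, finite variances and stationary mean $c$ [1]. Extend it to infinitely many steps, and let $Z$ be its centered partial sum.

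By Poisson's equation, $Z$ is a martingale plus a bounded term. If its asymptotic variance is zero, the martingale vanishes and $Z$ is bounded.

Otherwise, the martingale invariance principle [15] says that $Z$ converges under diffusive scaling to a non-degenerate Brownian motion, from every initial state. So there are $p>0$ and $l_0$ with the following property. For $l\ge l_0$ and from any state, with probability at least $p$, a block of $l$ steps stays within $\sqrt l$ of its starting point and has a total increment of a prescribed sign.

Take $l=\max(l_0,\lceil N^{2/3}\rceil)$. In each block, prescribe the sign opposite to that of the current value of $Z$. Then $|Z|\le2\sqrt l$ during $N$ steps, with probability at least $p^{N^{1/3}+1}$.

On this event, the density is at most $e^{J(t-s)+O(N^{1/3})}$. Returning to the original law proves the lemma. ∎

Write $\theta=\theta^\sharp$, $\gamma=\gamma^\sharp$ and $\lambda=\lambda^\sharp$. Put $c_e=\Lambda_e'(\lambda_e)$, $J_e=\lambda_ec_e-\Lambda_e(\lambda_e)$ and $a=\Lambda_{A_1}'(\theta)$.

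**Step 1: Lagrange multipliers.** The point $(\lambda^\varepsilon,\Lambda_{A_1}(\varepsilon))$ is feasible for (3) at $\theta$, and it satisfies the drift constraints strictly. The other constraints are affine. The Karush–Kuhn–Tucker conditions therefore hold at the optimum [19, Theorems 28.2 and 28.3].

They give multipliers $\tau_k\ge0$ for the drifts, $x_\omega\ge0$ for the itineraries, and $r_e\ge0$ for the lower bounds on the $\lambda_e$. Each multiplier vanishes unless its constraint is tight, and
$$\sum_k\chi_k\tau_k=1,\qquad\tau_kc_e=\sum_{\omega\ni e}x_\omega+r_e\quad(e\in E_k).\tag{6}$$

Let $r\ge0$ be the sum of the $r_e$ over the target resources. From (6) and complementary slackness,
$$r=\sum_k\tau_kc_{(S_k,k)}-\sum_\omega x_\omega,\qquad\sum_k\tau_k\sum_{e\in E_k}J_e=\gamma-\theta r.\tag{7}$$

We claim that $a>r$. Let $\lambda'$ be optimal in (3) at $\varepsilon$. We use the tangent inequality $\Lambda_e(\lambda_e')\ge\lambda_e'c_e-J_e$, and then (2), (6) and (7):
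$$-\Gamma(\varepsilon)\ge\sum_k\tau_k\Psi_k(\lambda')\ge-\varepsilon r-(\gamma-\theta r).$$
It follows that
$$\gamma-a(\theta-\varepsilon)\le\Lambda_{A_1}(\varepsilon)<\Gamma(\varepsilon)\le\gamma-r(\theta-\varepsilon),$$
which proves the claim.

**Step 2: The policy in one window.** Consider a window of $N$ slots ending at time $t$, with any initial content of the network. Put $L=N/\sum_k\tau_k$. Use the calendar ending at $t$ with $|I_k|=\lfloor\tau_kL\rfloor$, which fits in the window. With $s=t_{f_1}$, we have $L-n\le t-s\le L$.

For each itinerary with $x_\omega>0$ and each $e=(Y,k)\in\omega$, reserve for $\omega$ the fraction $x_\omega/(\tau_kc_e)$ of $Y$ in every slot of $I_k$. By (6), these fractions are well defined and sum to at most 1 for each resource. The reserved arrivals carry the label $\omega$ until time $t_{h^\bullet}$, where $h$ is the target of $\omega$.

Each slot $u$ has two stages.

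1. Data labelled $\omega$ advance along their path, up to and including $h$. The target and the capped servers serve as much of them as their reservation for $\omega$ in this slot allows. An uncapped server $j\prec h$ serves all of them if $u\ge t_{j^\bullet}$, and none otherwise.
2. In increasing order, each server $j$ that has served less than $s_j(u)$ serves any data, until it reaches $s_j(u)$ or is empty.

This rule is causal and satisfies $(H_2)$. Each server $k$ serves at most $S_k(I_k)$ during $I_k$.

**Step 3: The service left to flow 1.** Let $\mathcal E$ be the event that, for every resource $e=(Y,k)$, the estimate of Lemma 5 holds for $Y$ on $I_k$ with slope $c_e$. For each process, condition successively from its last phase to its first. Independence and (7) then give
$$\mathbf P(\mathcal E)\ge e^{-(\gamma-\theta r)L-O(N^{1/3})}.\tag{8}$$

We show that, on $\mathcal E$, at least $x_\omega L-O(N^{1/3})$ data labelled $\omega$ are delivered. Stage 1 is monotone in the cumulative amounts of these data served by each server, and stage 2 can only increase these amounts. We may therefore ignore stage 2.

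For $\tau_k>0$, let $p_k(v)=|I_k\cap[0,v)|/\tau_k$. If $k\prec k'$, phase $k$ ends no later than phase $k'$ starts. Hence $p_k\ge p_{k'}-O(1)$ whenever $k\preceq k'$ and both are defined.

For $e=(Y,k)\in\omega$, let $B_e(v)$ be the amount labelled $\omega$ that has passed $e$ by time $v$. We prove, by induction along the itinerary, that
$$B_e(v)\ge x_\omega p_k(v)-O(N^{1/3})\qquad\text{for }v\le t_{h^\bullet}.\tag{9}$$
For the arrival resource, this follows from the definition of $\mathcal E$.

Let $e'=(S_{j'},k')$ be the resource after $e$, and let $V(u)$ be the amount labelled $\omega$ that has entered $j'$ by time $u$. We distinguish two cases.

- If $u\le t_{k'}$, then $p_{k'}(u)=0$.
- If $u>t_{k'}$, every server $j$ between $e$ and $e'$ is uncapped and has $t_{j^\bullet}\le t_{k'}$. Then $V(u)=B_e(u)$.

In both cases, $V(u)\ge x_\omega p_{k'}(u)-O(N^{1/3})$.

On $\mathcal E$, the service $W(u,v)$ that $j'$ reserves for $\omega$ during $[u,v)$ is at least $x_\omega(p_{k'}(v)-p_{k'}(u))-O(N^{1/3})$. The single-queue formula $B_{e'}(v)=\min_{u\le v}[V(u)+W(u,v)]$ now gives (9) for $e'$.

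At the target and at time $t_{h^\bullet}$, (9) gives the announced amount. By Lemma 4 and (7), on $\mathcal E$ we have
$$D_1(0,t)\le A_1(0,s)+rL+O(N^{1/3}).\tag{10}$$

**Step 4: The arrivals of flow 1.** Flow 1 is independent of $\mathcal E$. We apply Lemma 5 to it with parameter $\theta$, for which $J=\theta a-\gamma$.

For the backlog, we apply it on $[s,t)$. Together with (8) and (10), this gives
$$q(t)\ge(a-r)L-O(N^{1/3})\quad\text{with probability at least}\quad e^{-\theta(a-r)L-O(N^{1/3})}.$$
Since $a>r$, we can choose $N$ with $(a-r)L=b+O(b^{1/3})$ so that this implies $q(t)\ge b$. The probability is then at least $e^{-\theta b-O(b^{1/3})}$.

For the delay, take a large constant $C'$, and choose the least $N$ with $a(L-T-n)>rL+C'N^{1/3}$. Then $N=O(T)$, $a(L-T)-rL=O(T^{1/3})$ and $s\le t-T$. Apply Lemma 5 on $[s,t-T)$. By (10), we get $A_1(0,t-T)>D_1(0,t)$, that is, $d(t-T)>T$. Up to $O(T^{1/3})$, the negative logarithm of the probability is at most
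$$(L-T)(\theta a-\gamma)+L(\gamma-\theta r)=\gamma T+\theta\big(a(L-T)-rL\big)=\gamma T+O(T^{1/3}).$$

**Step 5: One policy for all levels.** Cut time into consecutive windows with i.i.d. lengths, independent of the processes. Let the length $N\ge1$ have probability proportional to $N^{-3}$. Apply Step 2 in each window.

By the renewal theorem, the probability that a window of length $N$ ends at $t$ converges, as $t\to\infty$, to a positive constant times $N^{-3}$. This factor is absorbed by the error terms of Step 4, which proves part 2. ∎

### 6.4 Proof of Theorem 4

An admissible vector for $\mathcal T_{N+1}$ restricts to one for $\mathcal T_N$, and the terms that disappear from the drifts are non-negative. So $\theta_N^\sharp$ is non-increasing. The uniform vectors give $\theta_N^\sharp\ge\theta^*$.

Two features of the unrolled ring are used below. First, its phases are disjoint in time. Second, each copy of a flow spans at most $n$ servers, so the resources of one phase belong to distinct processes of the ring. At any time, each process thus carries at most one resource. The resources carried by $A_1$ lie in phases $k\le0$, hence before time $t_{f_1}$.

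**Step 1: Lower bounds on the probabilities.** Suppose that $\theta_N^\sharp<\infty$. Run in the ring the window policy built for $\mathcal T_N$. Stage 2 is repeated around the ring until nothing moves, which happens because paths are finite.

The reservations are feasible by the observations above. An uncapped server $j$ passes data labelled $\omega$ freely only during phases $j+1,\dots,h$, and $h<j+n$. So this never happens during a phase of the same ring server.

The proofs of Lemma 4 and of Steps 3 and 4 of Section 6.3.2 then apply unchanged. Independence between copies is replaced by successive conditioning in Lemma 5, on disjoint intervals. The decay rates are therefore at most $\theta_N^\sharp$ and $\Lambda_{A_1}(\theta_N^\sharp)$. It remains to let $N\to\infty$.

**Step 2: The natural calendar.** For a trajectory of the ring, define $t_k$ for all $k\le n$, and select data, as in Section 6.1. Data selected in phase $h$ are assigned to the copy of their flow that crosses $h$. Parts (a) and (c) of Lemma 3 keep their proofs.

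For (b), suppose that data are selected in two phases $h'<h$. The ring server of $h'$ appears in their copy for phase $h$ with an index $j\in(h-n,h)$, and $j\ge h'$. By (a), they leave that server in a slot $u\ge t_{j+1}\ge t_{h'+1}$. This contradicts their selection in phase $h'$.

**Step 3: A rough bound on the total backlog.** Let $Q(t)$ be the total content of the ring. We show that there are $\varepsilon_0>0$ and $C$ such that
$$\mathbf E[e^{\varepsilon_0Q(t)}]\le C\quad\text{for all policies and all }t.\tag{11}$$
Let $U(t)$ be the amount present at time $t$ that still has to be served by server $n$. By symmetry and Hölder's inequality, it is enough to bound an exponential moment of $U(t)$.

Choose $\varrho\in(0,1)$ and $\delta>0$ such that $\sum_{i\in\mathrm{Fl}(k)}\mathbf E[a_i(0)]+\delta<\varrho\,\mathbf E[s_k(0)]$ for all $k$. We use the phases $1,\dots,n$ only, and write
$$\sum_{k=1}^n\sum_{i\in\mathrm{Fl}(k)}A_i(I_k)=A'+A'',\qquad\sum_{k=1}^nS_k(I_k)=M'+M''.$$
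Here $A'$ and $M'$ are the arrivals and the selected amounts of the copies that cross server $n$. The terms $A''$ and $M''$ are those of the other copies.

By Lemma 3(a), the data counted in $U(t)$ belong to $A'$ and not to $M'$. The data of $M'$ also belong to $A'$. Hence $U(t)\le A'-M'$.

Again by (a), data of $M''$ that do not belong to $A''$ arrived before $t_1$, and left server $0$, a copy of $n$, in a slot $u\ge t_1$. Hence $M''\le A''+U(t_1)$. It follows that
$$U(t)\le A'-\varrho M'\le A'+A''-\varrho\sum_{k=1}^nS_k(I_k)+\varrho U(t_1)\le H(t)+\max_{s\le t}\big[\varrho U(s)-\delta(t-s)\big],$$
where $H(t)$ is the maximum, over calendars, of $\sum_{k=1}^n\big(\sum_{i\in\mathrm{Fl}(k)}A_i(I_k)-\varrho S_k(I_k)+\delta|I_k|\big)$.

For a small $v>0$, Lemma 1 and a sum over calendars give $\sup_t\mathbf E[e^{vH(t)}]<\infty$. Put $v'=(1-\varrho)v$ and $m_t=\max_{s\le t}\mathbf E[e^{v'U(s)}]$. This is finite, since $U(s)$ is at most the total arrivals before $s$. Hölder's inequality gives
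$$m_t\le\Big(\sup_s\mathbf E[e^{vH(s)}]\Big)^{1-\varrho}\Big(m_t\sum_{l\ge0}e^{-v'\delta l/\varrho}\Big)^{\varrho}.$$
So $m_t$ is bounded uniformly in $t$ and in the policy, which proves (11).

**Step 4: Fading parameters.** Fix a finite $\theta'\in(0,\theta_\infty^\sharp]$. By Lemma 2, each $\mathcal T_N$ has a $\theta'$-admissible vector with $|\lambda_e|\le\theta'$ and $\Psi_k(\lambda)+\chi_k\Lambda_{A_1}(\theta')\le0$. Each constraint involves finitely many variables. A diagonal extraction therefore gives such a vector $\lambda$ for the infinite tandem.

Fix $0<\varepsilon<\min(\varepsilon_0,\theta^*)$. Let $\mu$ equal $\varepsilon+\zeta$ on arrival resources, $0$ on transit resources and $-\varepsilon$ on target resources. For a small $\zeta>0$, we have $\sup_k[\Psi_k(\mu)+\chi_k\Lambda_{A_1}(\varepsilon)]<0$.

Let $\kappa\in(0,1)$. Put $g_k=1$ for $k\ge1$, and $g_k=\max\big(0,\,1-(1-k)\kappa\zeta/(n\theta')\big)$ for $k\le0$. Define
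$$\tilde\lambda_e=(1-\kappa)g_k\lambda_e+\kappa\mu_e\quad(e\in E_k),\qquad\theta=(1-\kappa)\theta'+\kappa\varepsilon.$$

An itinerary spans at most $n$ phases, $g_k$ is non-decreasing, and only the target parameter can be negative. Hence the sum of the $g_k\lambda_e$ along an itinerary is at least $-(g_h-g_{k_{\mathrm a}})\theta'\ge-\kappa\zeta$. Since $\sum_{e\in\omega}\mu_e=\zeta$, the vector $\tilde\lambda$ is $\theta$-admissible.

By convexity, and because $\Psi_k(0)=0$ and $g_k=1$ when $\chi_k=1$, there is $c>0$ with
$$\Psi_k(\tilde\lambda)+\chi_k\Lambda_{A_1}(\theta)\le-2c\qquad\text{for all }k.$$
Choose $N$ such that $g_k=0$ for all $k<-N+n$.

**Step 5: Upper bounds on the probabilities.** We repeat (5) for the natural calendar. We keep only the resources and the selected cross data of the phases $k\ge-N$.

Selected data that arrive from time $t_{-N}$ on have their whole itinerary in these phases. Their contribution to $\sum_e\tilde\lambda_eM_e$ is non-negative.

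The other selected data amount to at most $Q(t_{-N})$. By Lemma 3(a), their copy starts before server $-N$. So they are selected in a phase $h<-N+n$, where the target parameter is $-\kappa\varepsilon$. With Lemma 3(c), we obtain
$$\sum_e\tilde\lambda_eY_e\ge-\kappa\varepsilon\,Q(t_{-N})-\theta\big(D_1(0,t)-A_1(0,t_{f_1})\big).\tag{12}$$

For $0\le T\le t$, set
$$Z_T=\max\Big[\theta A_1(t_{f_1},t-T)+\sum_e\tilde\lambda_eY_e+c(t-t_{-N})\Big],\qquad Z'=\max_{s\le t}\big[\kappa\varepsilon\,Q(s)-c(t-s)\big].$$
The first maximum is over the calendars $(t_{-N},\dots,t_n)$ ending at $t$ with $t_{f_1}\le t-T$.

By (12), $q(t)\ge b$ implies $Z_0+Z'\ge\theta b$. Likewise, $d(t-T)>T$ implies $t_{f_1}<t-T$ by Lemma 3(c), and then $Z_T+Z'\ge0$.

Lemma 1 and a sum over calendars give $\mathbf E[e^{Z_T}]\le Ce^{-T\Lambda_{A_1}(\theta)}$. By (11) and a union bound over $s$, we have $\mathbf P(Z'\ge y)\le Ce^{-y/\kappa}$ for $y\ge0$. We split according to whether $Z'$ exceeds $\kappa\theta b$ for the backlog, or $\kappa T\Lambda_{A_1}(\theta)$ for the delay. This gives
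$$\mathbf P(q(t)\ge b)\le Ce^{-(1-\kappa)\theta b},\qquad\mathbf P(d(t-T)>T)\le Ce^{-(1-\kappa)\Lambda_{A_1}(\theta)T},$$
where $C$ does not depend on the policy, $t$, $b$ or $T$. Letting $\kappa\to0$ and then $\theta'\to\theta_\infty^\sharp$ completes the proof. ∎

### 6.5 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Let $\mathcal C=\mathrm{Fl}(h)\setminus\{1\}$. Put $c_i=\Lambda_{A_i}'(\theta^*)$, $c=\Lambda_{S_h}'(-\theta^*)$ and $\mu_j=\mathbf E[s_j(0)]$. We have $G_h(\theta^*)=0$, $G_h'(\theta^*)>0$, and $G_j(\theta^*)<0$ for $j\ne h$.

Suppose that (4) fails. For a small $\delta>0$, the vector $\lambda^{\theta^*-\delta}$ satisfies $\Psi_k+\Lambda_{A_1}(\theta^*)<0$ for all $k$. For $k=h$ this follows from the sign of the derivative, and for $k\ne h$ from continuity. The same vector remains feasible for some $\theta>\theta^*$, so $\theta^\sharp>\theta^*$.

Suppose now that (4) holds. By convexity, $-\Lambda_{S_h}(-\theta^*)\ge\theta^*c$. Then $G_h(\theta^*)=0$ gives
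$$\Lambda_{A_1}(\theta^*)\ge\sum_{i\in\mathcal C}\big(\theta^*c_i-\Lambda_{A_i}(\theta^*)\big),$$
where all terms of the sum are non-negative. For $j<h$, we combine this with $G_j(\theta^*)\le0$ and $\Lambda_{S_j}(-\theta^*)\ge-\theta^*\mu_j$, and obtain
$$\sum_{i\in\mathcal C\cap\mathrm{Fl}(j)}c_i\le\mu_j.\tag{13}$$

Let $\lambda$ be $\theta$-admissible with $\Psi_h(\lambda)+\Lambda_{A_1}(\theta)\le0$. Denote its parameters in phase $h$ by $\alpha_i$, $\beta_j$ and $-\eta$, with $\beta_j=0$ if $(S_j,h)$ is not a resource.

The itineraries that stay in phase $h$ give $\alpha_i+\sum_{f_i\le j<h}\beta_j\ge\eta$ for $i\in\mathcal C$. By (13), it follows that $\sum_{\mathcal C}c_i\alpha_i+\sum_j\mu_j\beta_j\ge\eta\sum_{\mathcal C}c_i$. Bounding each $\Lambda$ below by its tangent at $\theta^*$, $0$ or $-\theta^*$, we get
$$0\ge\Psi_h(\lambda)+\Lambda_{A_1}(\theta)\ge c_1(\theta-\theta^*)+\Big(\sum_{i\in\mathcal C}c_i-c\Big)(\eta-\theta^*)\ge G_h'(\theta^*)(\theta-\theta^*).$$
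The last inequality uses (4) and $\eta\le\theta$. Hence $\theta\le\theta^*$, and $\theta^\sharp=\theta^*$. ∎

**Proof of Proposition 2.** Let $g(x)=2x-(e^x-1)$. Its maximum is $g(\ln2)=2\ln2-1$, and $g(x)<0$ for $x\ge1.26$. We have $\Lambda_{A_1}(\theta)=\theta/(2R^2)$. In the notation of Example 1,
$$\begin{aligned}
\Psi_1&=e^{\alpha_2^1}-1-2\eta_1,\\
\Psi_2&=e^{\alpha_2^2}-1+\alpha_3^2+2\beta_1-R\eta_2,\\
\Psi_3&=\alpha_3^3+R\beta_2-(1+R^{-2})\eta_3.
\end{aligned}$$

*Single parameter.* Each delay bound of [5, 7] is at least a constant times a coefficient, of index $T+O(1)$, of the PMOO generating function at some $\theta$. Its decay rate is therefore at most
$$\min_k\big(-\Psi_k(\lambda^\theta)\big)\le\min\big(g(\theta),\theta/R^2\big)\le1.26/R^2.$$

*No server capped.* Take $\theta=R$, $\eta_1=\eta_2=\alpha_2^1=\alpha_2^2=1$ and $\eta_3=\alpha_3^2=\alpha_3^3=R/2$. The drifts are $e-3$, $e-1-R/2$ and $-1/(2R)$. All are at most $-1/(2R)=-\Lambda_{A_1}(\theta)$, so $\gamma^\sharp\ge1/(2R)$.

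Conversely, suppose that an admissible vector has all its drifts at most $-\gamma\le0$. From $\Psi_1\ge-g(\alpha_2^1)$ we get $\eta_2\le\alpha_2^1\le1.26$. From $\Psi_3\ge-\eta_3/R^2$ we get $\eta_3\ge R^2\gamma$. Then $\Psi_2\ge\eta_3-R\eta_2$ gives $\gamma\le1.26/R$.

*All servers capped.* The inequality $\Psi_1\ge-g(\alpha_2^1)$ gives $\gamma^\sharp\le\gamma:=2\ln2-1$. Take $\theta=2R^2\gamma\ge12$. Set $\eta_1=\alpha_2^1=\alpha_2^2=\ln2$, $\beta_2=0$, and $\beta_1=\eta_2=\eta_3=\alpha_3^2=\alpha_3^3=\theta$. This vector is admissible. Its drifts are $-\gamma$, $1+(3-R)\theta$ and $-2\gamma$, and all are at most $-\gamma=-\Lambda_{A_1}(\theta)$. ∎

## 7 Conclusion

We have identified the exact end-to-end service of a flow under blind multiplexing in a tree. For independent light-tailed Markov-modulated processes with loads below one, we have determined the worst-case decay rates in trees and in rings. In trees, the union bound costs only a sub-exponential factor. The exponential losses of the existing bounds come from using one parameter for the whole network and from ignoring the capacity of upstream servers.

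Several questions remain open. The exact sub-exponential factor is unknown, and combining our parameters with the maximal inequalities of [5] is a natural way to reduce it. For rings, we have given neither explicit constants nor a speed of convergence for $\theta_N^\sharp$. Finally, in feed-forward networks where flows separate and meet again, a server can have several overlapping phases, and our argument does not cover this case.
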